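# Optimal Takeoff and Landing Risk with Few Extra Helicopter Flights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Planning safe offshore helicopter flights involves two criteria: the number of flights and the number of passengers exposed to takeoffs and landings. We show that a few extra flights make the optimal risk attainable in deterministic polynomial time. Consider pickup from $n$ installations, none with a demand above the helicopter capacity. Whenever $m<n$ flights suffice, we find a capacity-feasible schedule that is at least as safe as the best schedule with $m$ flights. Under the non-split scenario it has $m+O(\log m)$ flights, which matches the best bound known for bin-packing, where risk is ignored. With installation-dependent risks and exclusion penalties it has $m+O(\log n)$ flights. Under the split scenario the excess is $O\big(\sqrt{\log n\cdot\log(2(n/m)\log n)}\big)$, which is sublogarithmic when $n/m$ is polylogarithmic. For simultaneous pickup and delivery without a capacity limit, $\lfloor\log_2 n\rfloor+1$ extra flights suffice.

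**Keywords:** helicopter transportation, takeoff and landing risk, bicriteria scheduling, bin-packing, iterated rounding.

## 1 Introduction

Takeoffs and landings account for much of the risk of flying to offshore installations. A passenger is exposed again at every intermediate stop, so safety calls for many short flights, while cost calls for few flights.

Qian, Strusevich, Gribkovskaia and Halskau [1] formalize this conflict as the problem of Safe Helicopter Pickup (SHP). Let $m$ be the total demand divided by the capacity, rounded up. Without splitting demands, they match the risk of the best uncapacitated $m$-flight schedule using up to $2m-1$ flights. With splitting, they use $m$ flights and lose a factor of at most $2-1/m$ in risk. They observe that a full solution of the non-split problem would be its Pareto frontier, and set this aside as intractable because it contains bin-packing. They also ask for models with risk weights and exclusion penalties, and for an approach to simultaneous pickup and delivery by several flights, even without capacities.

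The single-flight pickup and delivery problem is solved in [2]. Gribkovskaia et al. [3] give hardness results, dynamic programs and polynomial special cases for several flights. General bicriteria results such as those of Stein and Wein [4] lose a factor in the makespan, which here would mean overloading the helicopter.

For bin-packing alone, Karmarkar and Karp [5] use $O(\log^2 m)$ bins more than the optimum $m$. Hoberg and Rothvoss [6] reduce the excess to $O(\log m)$, which to our knowledge remains the best bound. A constant excess is unattainable unless P = NP [7]; see also [8].

In this paper we approximate the whole Pareto frontier with no error in risk or capacity. For every feasible $m$, our schedules are at least as safe as the best $m$-flight schedule of the same model. Table 1 gives the number of extra flights.

**Table 1:** Extra flights that suffice for optimal risk in polynomial time. In the pickup models no demand exceeds the capacity.

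| Model | Extra flights | Result |
|---|---|---|
| Non-split pickup with weights and penalties | $O(\log n)$ | Theorem 1 |
| Non-split pickup | $O(\log m)$ | Theorem 2 |
| Split pickup, $m<n$ | $O\big(\sqrt{\log n\cdot\log(2(n/m)\log n)}\big)$ | Theorem 3 |
| Simultaneous pickup and delivery, no capacity | $\lfloor\log_2 n\rfloor+1$ | Theorem 4 |

Theorem 2 is the main result. It obtains optimal risk within the bound known for mere feasibility, and any improvement of its order would improve on [6]. Theorem 3 shows that splitting allows us to go below that bound when flights make few stops on average.

Our approach to pickup is to choose the seats that each group of passengers occupies, and to form the flights afterwards. Several ingredients have earlier sources. The seat variables are those of time-indexed and arc-flow formulations [9]. Rounding them independently, as in [10], would give an excess of order $\sqrt{m\log n}+\log n$. Repeated rounding that preserves sums over short blocks appears in the work of Bohus on permutations [11] and of Bansal and Kulkarni on flow time [12]. Eisenbrand et al. [13] connect permutations with bin-packing. The exponential potential used for the split scenario goes back to Spencer [14].

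Section 2 states the models and the rounding tools. Sections 3 and 4 treat the non-split and split scenarios, Section 5 treats pickup and delivery, and Section 6 concludes.

## 2 Problem Formulation and Links with Interval Colouring

All input data are integers written in binary, and all algorithms are deterministic. Logarithms are to base 2, $x^+=\max\{x,0\}$, and $[a,b)$ denotes an interval of integers.

**Problem SHP.** We are given a capacity $Q$ and installations $N=\{1,\dots,n\}$ with demands $1\le p_j\le Q$, whose sum is $p(N)$. A flight leaves the heliport empty, visits distinct installations, and returns with at most $Q$ passengers. Under the *non-split* scenario each installation is visited once. Under the *split* scenario its passengers may be divided among several flights. We must collect all passengers with at most $m$ flights at minimum risk.

Risk is counted as follows. If a visit finds $t$ passengers on board and takes $s$ more, then $t+s$ people are exposed on the next leg. Summing over the visits of a schedule $S$ gives
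$$R(S)=p(N)+W(S),\qquad W(S)=\sum_{\text{visits}}t .$$
We call $W$ the *transit risk*. Each passenger contributes to it the number of later visits of his or her flight. We write $R^*(m)$ for the minimum risk with at most $m$ flights in the model under discussion.

In the *weighted model*, which is non-split, a visit to $j$ with $t$ passengers on board costs $f_j(t)=w_jt+c_j$, where $w_j,c_j\ge0$. Installation $j$ may instead be excluded at a penalty $e_j\ge0$, possibly infinite. This covers separate landing and takeoff coefficients at each installation. Problem SHP is the case $w_j=1$, $c_j=p_j$, $e_j=\infty$.

Number the seats $0,\dots,Q-1$ and fill them in order. A visit then occupies a *block* $[t,t+s)$. The *depth* $L(v)$ of a family of blocks is the number of blocks that contain seat $v$, or their total weight if they are weighted.

Conversely, pairwise disjoint blocks can be served by one flight in the order of their left ends. If no visit takes more passengers than its block has seats, this flight is feasible, and the visit with left end $t$ finds at most $t$ people on board. The next lemma is a version of greedy interval colouring.

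**Lemma 1** *Given a family of blocks and an integer $M\ge1$, we can in polynomial time delete final parts of the blocks, $\sum_v(L(v)-M)^+$ seats in all, and divide what remains into $M$ classes of pairwise disjoint blocks.*

**Proof:** Scan the blocks by their left ends. When a block starts at $t$, put it into a class that is free at $t$, if there is one. Otherwise $M+1$ blocks contain $t$. Choose one that ends first, say at $e$, and delete its part $[t,e)$. If this was not the new block, give its class to the new block.

The other $M$ blocks all reach $e$. Later cuts before $e$ preserve the existence of $M$ such blocks. Thus any seat $v$ at which something is deleted lies in exactly $M$ surviving blocks, and it is deleted exactly $L(v)-M$ times. ∎

**Lemma 2** *Any flight can be replaced by two feasible flights with at most half of its transit risk in total. Hence, for a schedule with at most $k$ flights, one extra flight reduces $W$ to at most $(1-\frac1{2k})W$.*

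**Proof:** Deal the visits alternately to two flights. A passenger who had $r$ later visits now has $\lfloor r/2\rfloor$. For the second claim, apply this to the flight with the largest transit risk. ∎

We now describe the rounding tool. Let $X$ be a finite linearly ordered set. A finite set of *options* is partitioned into *groups*. Each option $o$ has a cost and a *profile* $a_o:X\to\mathbb Z$. The profile is a sum of at most $\kappa\le3$ functions $\pm\mathbf 1_I$, where $I$ is an interval of $X$ given by its ends.

We are given rational weights $y_o\ge0$ that sum to 1 in each group. At most $\nu$ of them are non-zero, where $\nu\ge2$. A *rounding* is a 0–1 vector $z$ that selects one option per group and costs no more than $y$. Its *error* is the function $D=\sum_o(z_o-y_o)a_o$.

**Lemma 3** *(a) A rounding with $|D(v)|\le10\kappa\log\nu$ for all $v$ can be found in polynomial time.*

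*(b) Let a probability distribution $\mu$ on $X$ and a number $0<\varepsilon\le1/2$ also be given explicitly. In polynomial time we can find a rounding with $|D(v)|=O(\log\nu)$ for all $v$ and*
$$\mu\{v:D(v)>K\}\le\varepsilon,$$
*where $K=O\big(\sqrt{\log\nu\,\log(1/\varepsilon)}\big)$ is a positive integer.*

**Proof:** (a) We proceed in rounds, and never change a weight that is already integral. Suppose that $\nu'$ weights are fractional. Write each interval indicator in their profiles as a difference of two steps $\mathbf 1[v\ge\alpha]$, allowing $\alpha=\infty$. Sort these at most $2\kappa\nu'$ steps by $\alpha$.

For a change of the fractional weights, let $\sigma_i$ be the sum of the signed changes belonging to the first $i$ steps. The change $\Delta(v)$ of the total profile at any point $v$ is one of the $\sigma_i$. Both $\sigma_0$ and the last $\sigma_i$ vanish.

Require that the weights stay in $[0,1]$, that the group sums are preserved, and that $\sigma_i=0$ whenever $8\kappa$ divides $i$. A group with a fractional weight has at least two of them, so there are at most $\nu'/2+\nu'/4$ equations. The current weights satisfy these requirements. Move to a minimum-cost vertex of this polytope.

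The cost does not increase, and at most $3\nu'/4$ weights remain fractional. Consecutive $\sigma_i$ differ by at most 1, so $|\Delta(v)|\le4\kappa$. There are at most $\log_{4/3}\nu$ rounds, and $4\log_{4/3}\nu\le10\log\nu$. Each round multiplies the common denominator by a determinant of polynomial length, so the running time is polynomial.

(b) Put $\ell=\log(1/\varepsilon)\ge1$. If $\ell>\log\nu$, use (a). Otherwise let $\eta=\frac1{12}\sqrt{\ell/\log\nu}$. For the error $D$ accumulated so far, define
$$\omega(v)=\mu(v)e^{\eta D(v)},\qquad \Phi=\sum_v\omega(v).$$
Initially $\Phi=1$. As long as $\nu'\ge8$, add to each round the equation $\sum_v\tilde\omega(v)\Delta(v)=0$. Here $\tilde\omega(v)$ is a rational number of polynomial length with $|\tilde\omega(v)-\omega(v)|\le\eta\omega(v)$.

At most $3\nu'/4+1\le7\nu'/8$ weights remain fractional, so there are $O(\log\nu)$ such rounds. We still have $|\Delta(v)|\le12$. Since $e^x\le1+x+x^2$ for $|x|\le1$, each of these rounds multiplies $\Phi$ by at most $1+12\eta^2+144\eta^2$.

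Finish with at most seven ordinary rounds, each of which multiplies $\Phi$ by at most $e$. In the end $\Phi\le e^{O(\ell)}$. By Markov's inequality, $\mu\{D>K\}\le e^{-\eta K}\Phi\le\varepsilon$ for a suitable $K=O(\ell/\eta)$. ∎

## 3 Non-Split Scenario

We begin with the weighted model. A *pattern* $F$ is a sequence of at most $n$ installations with total demand at most $Q$, where repetitions are allowed and counted. Its cost $c(F)$ is computed as for a flight. Let $a_{jF}$ be the number of occurrences of $j$ in $F$.

A *fractional schedule* has weights $x_F\ge0$ and exclusion weights $\xi_j\ge0$ such that
$$\sum_Fa_{jF}x_F+\xi_j=1\qquad(j\in N).$$
The variable $\xi_j$ is omitted if $e_j=\infty$. The fractional schedule uses $\sum x_F$ flights and costs $\sum c(F)x_F+\sum e_j\xi_j$. We find one by the approximate separation method of [5].

**Lemma 4** *If $R^*(m)<\infty$, we can find in polynomial time a fractional schedule with at most $m+1$ flights and cost at most $R^*(m)$.*

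**Proof:** We may assume $m\le n$. Fix an integer budget $B$, and consider minimizing $\sum x_F$ over fractional schedules of cost at most $B$. The dual maximizes $\sum u_j-\beta B$ subject to
$$\beta\ge0,\qquad u_j\le\beta e_j\ \ (e_j<\infty),\qquad \sum_ja_{jF}u_j-\beta c(F)\le1\ \ \text{for all }F. \tag{1}$$
Call the last left-hand side the *profit* of $F$. Add the inequality $\sum u_j-\beta B\ge m+1$ to (1).

Suppose that $B\ge R^*(m)$ and that $(u,\beta)$ satisfies all these inequalities, except possibly those for patterns. The profits of the flights of an optimal schedule then sum to at least $m+1$. Hence one of them is at least $1+1/m$.

Give a visit to $j$ at load $t$ the rounded profit $\pi_j(t)=\lfloor2mn(u_j-\beta f_j(t))\rfloor$. Some pattern has rounded profit at least $2mn+1$, and every such pattern violates (1).

To find one, let $T(i,q)$ be the least demand of a sequence of at most $i$ visits with rounded profit at least $q$, for $0\le q\le2mn+1$. Since $\pi_j$ is non-increasing, $T(i+1,q)$ is the minimum of $T(i,q)$ and of the values $T(i,q')+p_j$ with $q'+\pi_j(T(i,q'))\ge q$. It remains to test whether $T(n,2mn+1)\le Q$.

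Run the ellipsoid method [15] with this separation routine, and abort if it finds no violated inequality. An abort proves that $B<R^*(m)$. Otherwise the method produces polynomially many inequalities that have no common solution. By duality, the primal program restricted to the corresponding patterns has a solution with fewer than $m+1$ flights.

Now use binary search, starting from $-1$ and an upper bound on all finite schedule costs. It gives a successful budget $B$ with $B-1<R^*(m)$. Since $R^*(m)$ is an integer, $B\le R^*(m)$. ∎

A fractional schedule gives each installation a probability distribution over blocks of length $p_j$ and exclusion. From here on we round these distributions, and the patterns need not survive.

**Lemma 5** *Suppose that $h\ge1$ installations have such distributions, with total depth $L(v)$. In polynomial time we can choose a block or exclusion for each of them, at no greater total cost, with depth at most $L(v)+1+20\log(h+1)$ at every seat $v$.*

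**Proof:** We first apply linear grouping [16] to the left ends. Sort the weighted blocks by left end, and cut the list into at most $h$ portions of weight at most 1, dividing weights where necessary. Move each block left to the smallest left end in its portion. The cost does not increase.

A seat $v$ becomes newly covered only in a portion that has both a left end at most $v$ and a left end above $v$. There is at most one such portion, so the depth grows by at most 1.

After merging equal options of each installation, at most $h(h+1)$ options remain. Apply Lemma 3(a) with $\kappa=1$. The installations are the groups, a block has its indicator as profile, and exclusion has profile zero. ∎

**Theorem 1** *In the weighted model with exclusion penalties, if $R^*(m)<\infty$, a capacity-feasible schedule of cost at most $R^*(m)$ with at most $m+20\log(n+1)+2$ flights can be found in polynomial time.*

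**Proof:** The blocks of a pattern are disjoint, so the fractional schedule of Lemma 4 has depth at most $m+1$. Apply Lemma 5. Then apply Lemma 1 with $M$ equal to the maximum depth, so that nothing is deleted. ∎

For Problem SHP the dependence on $n$ can be removed. We round only the largest installations and place the others by list scheduling. For $m=1$, visiting the installations in non-decreasing order of demand (the SPT order) is optimal [1], so let $m\ge2$.

**Algorithm NonSplit**

**Step 1.** Renumber the installations so that $p_1\ge\dots\ge p_n$, and put $\theta=400m^3$. If $n\le\theta$, use Theorem 1 and stop. Otherwise call the first $\theta$ installations *large* and the others *small*.

**Step 2.** Apply Lemma 4 and sort each pattern by non-increasing index. Let $L_0(v)$ be the depth of the small blocks. Round the large installations by Lemma 5.

**Step 3.** Create rows $i=1,\dots,m+1$, where row $i$ consists of the seats $v$ with $\lceil L_0(v)\rceil\ge i$. Take the small installations in SPT order. Start each at the first free seat of a least filled row among those not yet full, allowing it to protrude beyond the end of the row.

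**Step 4.** Put all protruding installations on one separate flight. Form flights from all other blocks, large and small, by Lemma 1 without deletions.

**Step 5.** Add one flight by Lemma 2 and stop.

**Theorem 2** *For Problem SHP under the non-split scenario, if a feasible schedule with at most $m$ flights exists, we can find in polynomial time a capacity-feasible schedule of risk at most $R^*(m)$ with at most*
$$m+60\log m+178$$
*flights.*

**Proof:** It remains to consider $m\ge2$ and $n>\theta$. Let $W^*=R^*(m)-p(N)$, and let $P$ be the total small demand. In an $m$-flight schedule, at most $m$ installations have any given number of later visits. Hence
$$W^*\ge\sum_j\Big\lfloor\frac{j-1}{m}\Big\rfloor p_j\ge\frac{\theta}{m}P. \tag{2}$$

The sorting in Step 2 produces the SPT order, so the fractional transit risk stays at most $W^*$. The small blocks form an initial segment of each pattern. Thus $L_0$ is non-increasing, and each row is an initial segment of the seats. The rows have at least $\sum_vL_0(v)=P$ seats in total, so Step 3 always finds a row that is not full.

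*Number of flights.* Before rounding, the large blocks have depth at most $m+1-L_0(v)$. The non-protruding small blocks have depth at most $\lceil L_0(v)\rceil$. By Lemma 5, the combined depth in Step 4 is at most $m+3+20\log(\theta+1)$.

At most $m+1$ installations protrude. Each has demand at most $p(N)/\theta\le mQ/\theta$, so together they fit on one flight. The number of flights after Step 4 is therefore
$$k\le m+4+20\log(\theta+1)\le m+60\log m+177\le120m .$$

*Risk of the small installations.* Let their demands be $q_1\le\dots\le q_s$, and let $t_i$ be the left end given to the $i$-th of them. When it is placed, every row is either full or filled up to $t_i$. Consequently
$$\sum_{v<t_i}L_0(v)\le q_1+\dots+q_{i-1}. \tag{3}$$

Consider the fractional small blocks contained in $[0,t_i)$. By (3), their weighted length is at most the sum of the $i-1$ smallest demands. Each installation has total weight 1, so these blocks have total weight at most $i-1$.

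For a threshold $\tau\ge0$, apply this to the least $i$ with $t_i>\tau$, if there is one. The fractional blocks with right end above $\tau$ have weight at least $s-i+1$. This is at least the number of left ends $t_1,\dots,t_s$ above $\tau$.

Summing over integers $\tau\ge0$ shows that $\sum t_i$ is at most the weighted sum of the right ends. That sum equals the fractional transit risk of the small installations plus $P$.

*Total risk.* Rounding the large installations does not increase their cost, and the separate flight has transit risk at most $mP$. By (2), the transit risk after Step 4 is at most
$$W^*+(m+1)P\le\Big(1+\frac{m(m+1)}{\theta}\Big)W^*\le\Big(1+\frac1{240m}\Big)W^*\le\Big(1+\frac1{2k}\Big)W^*.$$
Step 5 multiplies it by at most $1-\frac1{2k}$, which gives at most $W^*$. ∎

Run the algorithm for $m=1,\dots,n$ and keep the feasible outputs. Every Pareto-optimal schedule, say with $m$ flights, is then matched in risk by an output with $m+O(\log m)$ flights.

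## 4 Split Scenario

Under the non-split scenario, a large error at a single seat forces many extra flights. With splitting, it only leaves a few passengers behind. We therefore use Lemma 3(b), which gives a much smaller error at almost every seat, and collect the remaining passengers separately.

These passengers may be scattered over many installations, so one flight collecting them all could be very risky. The following lemma gathers them by a sequence of exchanges.

We temporarily allow a flight to visit an installation more than once. Moving all of these pickups to the last such visit removes the repetition without increasing the risk or the load.

**Lemma 6** *Let $r\ge1$ be an integer. Suppose that a capacity-feasible partial schedule has $M\ge4$ flights, possibly empty, and at most $rM$ visits. Suppose that it leaves $V\le Q/(2r+1)$ passengers behind at no more than $rM$ installations. Then it can be completed in polynomial time with one extra flight and an increase of $O(rV\log M)$ in transit risk.*

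**Proof:** At least $M/2$ flights have at most $2r$ visits. Call them *hosts*. Since $Q\ge(2r+1)V$, each host has either $V$ free seats or a visit that takes at least $V$ passengers.

A host can therefore accept $b$ groups of total size $a\le V$ as new first visits, while leaving behind at most $a$ passengers at a single installation. Its transit risk grows by at most $(2r+b)a$.

Let $M_0$ be the largest power of two not exceeding $M/4$. Distribute the waiting groups among $M_0$ hosts, at most $8r$ to each. This costs at most $10rV$ and leaves $M_0$ groups, possibly empty, of total size at most $V$.

Now pair the groups, give each pair to a fresh host, and repeat. Each of the $\log M_0$ rounds costs at most $(2r+2)V$, and fewer than $2M_0\le M/2$ hosts are used altogether. The last group gets a direct flight. ∎

Assume that $p(N)\le mQ$ and $m<n$; for $m\ge n$, direct flights are optimal. Let $W(k)$ be the minimum transit risk with at most $k\ge m$ flights. Then $W(m)\ge1$, and $W(k)=0$ for $k\ge n$. Define
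$$\lambda=\max_{m<k\le n}\frac{W(m)-W(k)}{k-m},$$
and let $k^*$ attain the maximum. We have $W(k)\ge W(m)-\lambda(k-m)$ for all $k\ge m$, with equality at $m$ and $k^*$. At either of these two values, one more flight saves at most $\lambda$.

**Lemma 7** *For $k\in\{m,k^*\}$ there is an optimal schedule with at most $k$ flights such that:*

*(i) it has at most $2n$ visits;*

*(ii) each flight has transit risk at most $2\lambda$;*

*(iii) each installation has a visit that takes all but at most $2\lambda$ of its passengers.*

**Proof:** Fix the routes of an optimal schedule. The numbers of passengers taken at the visits solve a transportation problem with $n+k$ constraints. An optimal basic solution is integral and has at most $n+k\le2n$ positive entries. Deleting empty visits gives (i). Property (ii) holds for every optimal schedule, by Lemma 2.

For (iii), process the installations one at a time. Suppose that no visit to $j$ is last in its flight. Then a new direct flight to $j$ would save at least $p_j$, so $p_j\le\lambda$ and any visit will do.

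Otherwise choose a visit to $j$ that is last in its flight. Transfer passengers of $j$ to it until it takes them all or the flight is full. This increases neither the risk nor the number of visits. If the flight is full, (ii) shows that the visit takes at least $Q-2\lambda\ge p_j-2\lambda$ passengers. Processing other installations does not change its size. ∎

Call the visit in (iii) *principal* and the other visits *secondary*. Label the passengers of each installation $j$ by $0,\dots,p_j-1$ so that the principal visit takes $[\rho_j,p_j)$ and the secondary visits take consecutive intervals of $[0,\rho_j)$. In the relaxation below, a secondary visit records its seats and its labels, but not its installation.

Let $H\le2Q$ be a power of two, and let $g$ be the largest power of two not exceeding $\max\{1,H/n^4\}$. For integers $0\le x\le Q$ put
$$\varphi(x)=\begin{cases}g\lfloor x/g\rfloor,&x<H,\\ Q,&x\ge H.\end{cases}$$
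Let $Z$ be the set of values of $\varphi$, and $Z_0=Z\cap[0,H)$. Then $|Z|=O(n^4)$. We use blocks $B=[t,e)$, possibly empty, with $t\in Z_0$ and $e\in Z$. There are two kinds of option, each of cost $t$:

- A *principal option* of $j$ is a pair $(B,\rho)$ with $\rho\in Z_0$ and $0\le p_j-\rho\le|B|+2(g-1)$.
- A *secondary option* is a pair $(B,I)$, where $I$ is a label interval with ends in $Z_0$ and $|I|\le|B|+2(g-1)$.

The program $\mathrm{LP}(H)$ chooses non-negative option weights of minimum total cost subject to the following constraints:

1. The principal options of each installation have total weight 1.
2. The secondary options have total weight at most $n$.
3. The blocks have depth at most $m+1$.
4. For each label $v$, the principal options with $\rho>v$ have the same total weight as the secondary options with $v\in I$.

Below $H$, constraints 3 and 4 are constant on cells of length $g$. Any block that contains a seat $v\ge H$ also contains seat $H-1$. So the numbers of options and of distinct constraints are polynomial in $n$.

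**Lemma 8** *For some power of two $H\le\min\{2Q,4\lambda\}$, the program $\mathrm{LP}(H)$ has a solution of cost at most $W(m)-\lambda$.*

**Proof:** Since $W(m)\ge1$, Lemma 7(ii) gives $2\lambda\ge1$. Take the least power of two $H$ that exceeds $\min\{Q,2\lambda\}$. In the two schedules of Lemma 7, all left ends and all $\rho_j$ are below $H$.

Apply $\varphi$ to each $\rho_j$ and to the ends of all blocks and secondary label intervals. Left ends do not increase. Since $\varphi$ is monotone, disjoint blocks stay disjoint, and the secondary intervals of $j$ tile $[0,\varphi(\rho_j))$. A visit loses at most $g-1$ seats and gains at most $g-1$ labels, so it becomes a valid option.

Give the $k^*$-flight schedule weight $1/(k^*-m)$, and give the $m$-flight schedule the remaining weight. The mixture satisfies constraints 1–4 and costs at most $W(m)-\lambda$. ∎

**Algorithm Split**

For each power of two $H\le2Q$ with $\mathrm{LP}(H)$ feasible, perform Steps 1–5. Output the safest schedule found.

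**Step 1.** Solve $\mathrm{LP}(H)$. The principal options of each installation form a group. For each secondary option, select as many copies as the integer part of its weight. Put its fractional part in a group with a null option of cost and profile zero.

**Step 2.** Let $X$ consist of the seat cells in $[0,H)$, then the label cells in $[0,H)$, then one counting point $*$. Use the profile $\mathbf 1_B+\mathbf 1_{[0,\rho)}$ for a principal option and $\mathbf 1_B-\mathbf 1_I+\mathbf 1_{\{*\}}$ for a secondary option. Here $\mathbf 1_B$ refers to seats, while $\mathbf 1_{[0,\rho)}$ and $\mathbf 1_I$ refer to labels.

Let $\mu$ spread mass $1/3$ uniformly over the seat cells and $1/3$ uniformly over the label cells. Put the remaining $1/3$ on the last seat cell. Apply Lemma 3(b) with $\varepsilon=m/(n\log^3n)$, and let $K$ be its bound.

**Step 3.** Distribute the selected blocks among $m+1+K$ flights by Lemma 1. Add $K$ direct flights, each regarded as a secondary visit with $B=I=[0,Q)$.

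**Step 4.** Let $\rho_j$ be the value in the selected principal option of $j$, and assign the labels $[\rho_j,p_j)$ to that visit. Scan the labels $v$ downwards. Each installation whose passenger $v$ is unassigned takes an unused secondary visit with $v\in I$, if one exists. It assigns to this visit its passengers with labels in $I$ that are at most $v$.

**Step 5.** Let each visit take as many of its assigned passengers as its remaining block can hold. Complete the schedule by Lemma 6, and remove empty and repeated visits.

**Theorem 3** *For Problem SHP under the split scenario, let all $p_j\le Q$, $p(N)\le mQ$ and $m<n$. We can find in polynomial time a capacity-feasible schedule of risk at most $R^*(m)$ with*
$$m+O\Big(\sqrt{\log n\cdot\log\big(2(n/m)\log n\big)}\Big)$$
*flights. In particular, the excess is $O(\sqrt{\log m\log\log m})$ when $n\le m(\log m)^{O(1)}$.*

**Proof:** We may assume that $n$ exceeds a sufficiently large absolute constant, since otherwise $n$ direct flights will do. In Step 2 we have $\log\nu=O(\log n)$, so $K$ has the stated order and $K=O(\log n)$. The algorithm uses at most $m+2K+2$ flights.

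The error at the counting point is $O(\log n)$, so there are $O(n)$ visits after Step 3. We now bound the number $V$ of passengers left behind before Lemma 6 is applied. They come from three sources.

*Deleted seats.* The depth at a seat $v<H$ is at most $m+1+D(v)$. Since $\varepsilon<1/3$, the error on the last seat cell is at most $K$. Hence nothing is deleted at any seat $v\ge H$. At a seat $v<H$, Lemma 1 makes at most $(D(v)-K)^+$ deletions.

*Unassigned labels.* Suppose that some passenger with label $v$ stays unassigned. Then every secondary visit with $v\in I$ was taken at a label at least $v$. Each of these visits was assigned its own passenger with label $v$. By constraint 4 and the $K$ added visits, at most $(D(v)-K)^+$ passengers with label $v$ stay unassigned.

*Short blocks.* Each visit is assigned at most $2(g-1)\le2H/n^4$ more passengers than its original block has seats.

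At most $3\varepsilon H$ seats and labels have $D(v)>K$, and $D(v)=O(\log n)$ everywhere. Therefore
$$V=O\Big(\varepsilon H\log n+\frac{H}{n^3}\Big)=O\Big(\frac{Hm}{n\log^2n}\Big).$$

Apply Lemma 6 with $M=m+2K+1=O(n)$ and $r=O(n/m)$. Its hypothesis holds because $(2r+1)V=O(H/\log^2n)$ and $H\le2Q$. Thus every $H$ with $\mathrm{LP}(H)$ feasible yields a feasible schedule.

The completion adds $O(H/\log n)\le H/4$ to the transit risk. Before completion, the transit risk is at most the sum of the selected left ends, which is at most the value of $\mathrm{LP}(H)$. For the $H$ of Lemma 8, the final transit risk is at most $W(m)-\lambda+H/4\le W(m)$. ∎

## 5 Simultaneous Pickup and Delivery

Now installation $j$ has a delivery demand $d_j\ge0$ and a pickup demand $p_j\ge0$, both served in one visit. If $j$ is the $a$-th of $h$ stops, its arriving passengers fly $a$ legs and its departing passengers fly $b=h+1-a$ legs. It therefore contributes $ad_j+bp_j$ to the risk. We call $(a,b)$ a *position*. A flight with $h$ stops provides each position on the *diagonal* $a+b=h+1$ once.

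With a capacity $Q$, a set of installations can share a flight exactly when its total delivery and its total pickup are both at most $Q$. Indeed, if we visit it in non-decreasing order of $p_j-d_j$, the load first falls and then rises. Feasibility is thus two-dimensional vector packing, which has no asymptotic approximation scheme unless P = NP [17, 18]. Under that assumption even $m+o(m)$ flights cannot be guaranteed. We consider the uncapacitated problem raised in [1].

**Algorithm PD**

**Step 1.** Minimize $\sum(ad_j+bp_j)x_{jab}$ over non-negative $x_{jab}$ and $y_1,\dots,y_n$, where $a,b\ge1$ and $a+b\le n+1$, subject to
$$\sum_{a,b}x_{jab}=1,\qquad\sum_jx_{jab}\le y_{a+b-1},\qquad\sum_hy_h\le m.$$

**Step 2.** Put $Y_h=y_1+\dots+y_h$ and $Y_0=0$. For each $h$, open $y'_h=\lfloor Y_h\rfloor-\lfloor Y_{h-1}\rfloor$ flights with $h$ positions. Open one more flight of each size $1,2,4,\dots,2^{\lfloor\log n\rfloor}$.

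**Step 3.** Find a minimum-cost assignment of the installations to the opened positions. Skip the unused positions and stop.

**Theorem 4** *For simultaneous pickup and delivery without a capacity limit, Algorithm PD finds in polynomial time a schedule of risk at most $R^*(m)$ with at most $m+\lfloor\log n\rfloor+1$ flights.*

**Proof:** The bound on the number of flights is immediate. The linear program is a relaxation, and skipping unused positions does not increase the risk. It remains to show that the assignment in Step 3 costs no more than $x$.

Let $U$ be a non-empty set of positions with $a+b\le n+1$ that is closed under decreasing either coordinate. Let $c(h)$ be the number of its positions on diagonal $h$. Let $h_0$ be the last diagonal contained entirely in $U$, so that $c(h)=h$ for $h\le h_0$.

For $h\ge h_0$, some position $(a_0,b_0)$ of diagonal $h+1$ is missing from $U$. Map each position $(a,b)\in U$ on that diagonal to $(a,b-1)$ if $a<a_0$, and to $(a-1,b)$ if $a>a_0$. This is an injection into the part of $U$ on diagonal $h$, so $c(h+1)\le c(h)$.

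Thus $c$ rises to $h_0$ and then never increases. It is therefore a sum of $h_0$ indicators of intervals. On any interval, the sum of the $y'_h$ is at least the sum of the $y_h$ minus 1. Hence
$$\sum_hy'_hc(h)\ge\sum_hy_hc(h)-h_0.$$
The added flights provide at least $\sum_{2^i\le h_0}2^i\ge h_0$ further positions in $U$. So the number of opened positions in $U$ is at least the weight that $x$ places in $U$.

Applied to the downward closure of an arbitrary set of positions, this is Hall's condition for moving all the weight of $x$ to opened positions with no larger coordinates. The move gives a fractional assignment of no greater cost. The assignment polytope is integral, which completes the proof. ∎

Capacities can be restored if the requirement of a common visit is dropped.

**Corollary 1** *Let all demands be at most $Q$. Suppose that the delivery and the pickup at an installation are each unsplit, but may be made in separate visits, by the same flight or by different flights. If $R^*(m)<\infty$, a capacity-feasible schedule of risk at most $R^*(m)$ with at most $m+60\log m+178$ flights can be found in polynomial time.*

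**Proof:** An optimal schedule induces a feasible delivery-only schedule and a feasible pickup-only schedule. Each has at most $m$ flights, and their risks sum to at most $R^*(m)$. Delivery is pickup reversed, so Theorem 2 applies to both problems.

Pair the resulting routes arbitrarily, and fly each delivery route followed by its pickup route. The helicopter is empty between them, so the risks add and the capacity is respected. ∎

## 6 Conclusions and Future Research

The Pareto frontier of Problem SHP is hard to compute exactly, but the error can be confined to a small additive term in the number of flights. Under the non-split scenario this term is $O(\log m)$, the same order as the best bound known for bin-packing. It is $O(\log n)$ with risk weights and exclusion penalties, and also for uncapacitated simultaneous pickup and delivery. With splitting, demands of at most $Q$ and polylogarithmically many installations per flight, it is sublogarithmic.

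We have not optimized the constants. The pickup bounds are asymptotic in character and give no useful guarantee for fields of a few dozen installations. We also prove no matching lower bounds.

The following questions remain open:

- Do $O(\log m)$ extra flights suffice in the weighted model?
- Does Theorem 3 extend to demands much larger than $Q$?
- Does a constant number of extra flights suffice under the split scenario, or for uncapacitated pickup and delivery?
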